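# Limits of AUC Maximization from Biased Positive-unlabeled Data with Annotator-specific Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the receiver operating characteristic curve (AUC) can be maximized from biased positive and unlabeled (PU) data when labeled positives carry confidence, even if the confidence is distorted by a strictly increasing function. This guarantee concerns the population objective and one shared distortion. In this paper, we determine how far it extends to finite samples and to annotators who each have their own distortion. We assume that the posterior lies in a known symmetric convex class of bounded functions containing the constants, and that the propensity scores lie between known bounds of constant ratio. We take the worst case over marginal distributions. For every such class, we identify the minimax excess AUC risk, weighted by the class-priors, up to a polylogarithmic factor. With one shared distortion, exact calibration gains at most this factor. With annotator-specific distortions, we prove a stronger lower bound. If the fat-shattering dimension is of order $\gamma^{-q}$ and the posterior may approach zero, the minimax rate is exactly $n^{-1/(q+1)}+(nk)^{-1/(q+2)}$, where $n$ and $k$ are the total and per-annotator labeling budgets. The matching learner is not computationally efficient. An example shows that convexity cannot be dropped.

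## 1 Introduction

In medical screening, security monitoring and fraud detection, labels are often recorded only for some of the positive instances. These instances are selected with bias, but they may come with a score expressing the annotator's confidence. Kumagai et al. (2026) showed that such data suffice for AUC maximization. Their Proposition 4.1 adds that any strictly increasing transformation of the posterior can serve as the confidence without changing the Bayes-optimal ranking.

Although this proposition removes the need for calibration in the population, it leaves two questions open. First, calibration might still save data. The finite-sample bound of Kumagai et al. covers finite classes and contains a term proportional to the calibration error. Second, confidence usually comes from many annotators, each using a different scale. If they share a propensity score, the population argument still applies, since an average of increasing functions is increasing. It does not tell us what the different scales cost.

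We answer both questions for symmetric convex models that contain the constants, such as Hölder balls and kernel balls. The model is assumed to be correct, the propensity scores have a bounded ratio, and the marginal distribution is arbitrary.

The first answer is that calibration saves almost nothing. We prove a lower bound for learners given the exact posterior of every labeled positive. A learner that sees only the order of the confidence values matches it up to a polylogarithmic factor. If the posterior is bounded away from zero, this remains true when every annotator has a different scale and a constant labeling budget.

The second answer is that different scales are costly when the posterior can be small. Instances with a small posterior are rarely labeled, and their confidence is informative mainly when the same annotator labels two of them. For $\beta$-Hölder posteriors in $d$ dimensions, the minimax rate is

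$$n^{-\beta/(\beta+d)}+(nk)^{-\beta/(2\beta+d)}.$$

For bounded $k$, this is the familiar rate of classification from ordinary labels (Yang, 1999). It reaches the rate of calibrated confidence exactly when $k$ is at least of order $n^{\beta/(\beta+d)}$. Thus, the same annotation budget can be worth polynomially more when it is concentrated on fewer annotators.

## 2 Related Work

Ishida et al. (2018) introduced learning from positive-confidence, and Kumagai et al. (2026) combined it with biased PU data. The latter bound a smoothed AUC risk over a finite, possibly misspecified class. We instead study the AUC itself over infinite, correctly specified classes. Coudray et al. (2023) and Mansouri and Ben-David (2025) give lower bounds for PU classification without confidence. Ushio et al. (2025) use monotonically distorted soft labels to estimate the Bayes error.

Ordinal and numerical feedback have been compared in several settings. Shah et al. (2016) treat noisy parametric models for a fixed set of items. Wang and Shah (2019) study reviewer-specific increasing miscalibration, also for fixed items. The closest nonparametric work is that of Xu et al. (2020), who combine a ranking of the sample with noisy labels for Hölder regression with $\beta\le1$. These works do not cover general convex models or feedback on positives only.

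Bartlett and Long (1998) bound prediction from exact function values by the fat-shattering dimension. The use of convexity to turn shattering into lower bounds appears in Mendelson (2002). Our non-convex example adapts the encoding idea of Bartlett et al. (1996). We also borrow a counting argument from Alon et al. (2021), margin-based symmetrization from Bartlett (1998), and the QuickSort reduction of Ailon and Mohri (2008). Our selection rule is in the spirit of minimum-distance estimation (Yatracos, 1985). The versions we need are proved in Appendix A.

## 3 Preliminaries

Let $p$ be the marginal distribution on a standard Borel space $\mathcal X$, let $\eta(x)=p(y=1|x)$, and let $\pi=p(y=1)$. Let $\ell_{01}(z)$ be $1$, $1/2$ or $0$ when $z$ is negative, zero or positive, respectively. We measure a score function $s$ by

$$\mathcal E(s):=\mathbb E_{x,x'\sim p}\big[(\eta(x)-\eta(x'))_+\,\ell_{01}(s(x)-s(x'))\big]=\pi(1-\pi)\big(\mathrm{AUC}(\eta)-\mathrm{AUC}(s)\big).$$

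The equality follows by combining the two orientations of each pair (Clémençon et al., 2008).

A class $\mathcal K$ *$\gamma$-shatters* points $x_1,\dots,x_d$ if there are numbers $b_i$ with the following property: for every $\sigma\in\{\pm1\}^d$, some $f_\sigma\in\mathcal K$ satisfies $\sigma_i(f_\sigma(x_i)-b_i)\ge\gamma$ for all $i$. The fat-shattering dimension $D(\gamma)$ is the supremum of such $d$.

If $\mathcal K$ is symmetric and convex, its restriction to a $\gamma$-shattered set contains the cube $[-\gamma,\gamma]^d$. Indeed, the functions $(f_\sigma-f_{-\sigma})/2$ show that the support function of their convex hull is at least $\gamma\|\cdot\|_1$.

As usual, we take the suprema and selections below to be measurable. This is automatic when $\mathcal X$ is countable.

## 4 Minimax Analysis

### 4.1 Problem Formulation

The model $\mathcal K$ is a symmetric convex set of functions from $\mathcal X$ to $[-1,1]$. It contains the constant $1$ and a nonconstant function. We assume that $\eta\in\mathcal K$ and that $\eta\ge\tau$ holds $p$-almost surely, where $\tau\in[0,1/16]$. The case $\tau=0$ imposes no floor on the posterior.

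Each of $J$ annotators screens $m$ independent instances from $p$. Annotator $j$ labels $x$ independently with probability $e_j(x)\eta(x)$, where

$$c\le e_j(x)\le\Gamma c\le1$$

for a constant $\Gamma\ge3$. A labeled instance receives confidence $h_j(\eta(x))$, where $h_j:[0,1]\to[0,1]$ is strictly increasing. The learner knows $\mathcal K,\tau,c,\Gamma$. It observes all instances, their annotators, their labels and the available confidence values.

We define the budgets $n:=cJm$ and $k:=cm$, and assume $k\ge1$. The expected number of labeled positives lies between $\pi n$ and $\Gamma\pi n$ in total, and between $\pi k$ and $\Gamma\pi k$ per annotator.

Let $\mathcal M(n,k)$ be the infimum over learners of the supremum of $\mathbb E\,\mathcal E(\hat s)$ over $p,\eta,(e_j),(h_j)$. Thus, $\mathcal M(n,n)$ corresponds to one shared distortion. Let $\mathcal M_{\rm cal}(n)$ be the same quantity for a single annotator whose $h$ is the identity.

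Our bounds are expressed through

$$n_{\rm eff}(\gamma):=n(\tau+\gamma)\min\{1,\ k(\tau+\gamma)\},\qquad 
\rho(n,k):=\sup_{\gamma:\,D(\gamma)\ge2}\gamma\min\Big\{1,\frac{D(\gamma)}{n_{\rm eff}(\gamma)}\Big\}.$$

A gap of size $\gamma$ can occur at posterior level $\tau+\gamma$. The first factor of $n_{\rm eff}$ counts the labeled instances at this level. The second is the chance that such an instance has a partner at this level from the same annotator.

### 4.2 Lower Bound

We call $x_*$ an *anchor* of a set if some $f_*\in\mathcal K$ vanishes on the set and satisfies $f_*(x_*)=1$.

**Theorem 4.1.** *In the setting of Section 4.1,*

$$\mathcal M(n,k)\ge2^{-11}\rho(n,k),\qquad \mathcal M_{\rm cal}(n)\ge2^{-11}\rho(n,n).$$

*Both bounds hold even if the annotators share a propensity score and the learner is given $p$ and the labeling probability. The first needs only piecewise linear $h_j$ with slopes in $[1/2,1]$. If $D(\gamma)$ counts only shattered sets that have an anchor, both bounds hold with $\pi$ restricted to $[1/4,1/2]$.*

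The proof is in Section A.1. In the hard instances, selection bias makes the labeling frequencies uninformative, and an unknown offset nearly hides each isolated low confidence value.

### 4.3 Robustness to Annotator-specific Transformations

Choosing any function that agrees with the observed order is unsafe, because a function of tiny amplitude can overfit that order. We therefore let each plausible function make claims only about pairs that it separates by a margin. We then choose comparisons that contradict few claims of *every* plausible function. The true order is such a choice, and the true posterior is one of the claimants.

**Algorithm 1** (the parameters are given in Sections A.3 and A.4).

1. Retain the labels of half of each annotator's instances. Treat the remaining instances as plain draws from $p$.
2. At each margin, keep the functions that respect every annotator's order and do not predict a high posterior where labels are too rare.
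3. Compare a new pair by appending it to a sample of plain pairs and minimizing the largest number of contradicted claims, summed over margins with the margins as weights.
4. Convert the comparisons into a score function using random pivots.

**Theorem 4.2.** *In the setting of Section 4.1, Algorithm 1 gives the following bounds.*

*(a) With $\rho=\rho(n,k)$ and a constant $C$ depending only on $\Gamma$,*

$$\mathcal M(n,k)\le C\rho\log^5(2n/\rho).$$

*(b) Suppose that $D(\gamma)\le A\gamma^{-q}$ on $(0,1]$ for some $q>0$, and that $q>1$ or $\tau=0$. Let $\bar\rho$ solve $\bar\rho^{-q}=n_{\rm eff}(\bar\rho)$. Then $\mathcal M(n,k)\le C\bar\rho$, where $C$ depends only on $\Gamma,A,q$.*

The proof is in Sections A.2–A.4.

### 4.4 The Price of Miscalibration

We now fix $\mathcal K,\tau,c,\Gamma$ and allow constants to depend on them. The following results are proved in Section A.5.

**Corollary 4.3.** *We have $\mathcal M(n,k)\le C\,\mathcal M_{\rm cal}(n)\log^5(2n)$ if $k=n$, if $k\ge1/\rho(n,n)$, or if $\tau>0$. Moreover, if $\mathcal M_{\rm cal}(n)=O(n^{-\alpha})$ with $0<\alpha<1$, then $\mathcal M(n,n)=O(n^{-\alpha})$. When $\tau>0$, the latter bound holds for every $k\ge1$.*

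**Corollary 4.4.** *Suppose that $D(\gamma)\asymp\gamma^{-q}$ as $\gamma\to0$, with $q>0$. If $\tau=0$, then uniformly over $k$,*

$$\mathcal M_{\rm cal}(n)\asymp n^{-1/(q+1)},\qquad \mathcal M(n,k)\asymp n^{-1/(q+1)}+(nk)^{-1/(q+2)}.$$

*If $\tau>0$ and $q>1$, both risks are of order $n^{-1/q}$.*

Thus, when $\tau=0$, annotator-specific miscalibration leaves the rate unchanged if and only if $k\gtrsim n^{1/(q+1)}$.

**Proposition 4.5.** *There is a class satisfying every assumption of Section 4.1 except convexity for which $\mathcal M_{\rm cal}(n)\le e^{-5n/16}$, whereas $\mathcal M(n,n)\ge1/32$ for all $n$.*

## 5 Examples

Consider the functions on $[0,1]^d$ that are bounded by $1$ and have $\beta$-Hölder norm at most a sufficiently large constant. Here $q=d/\beta$. The upper bound on $D$ follows from the classical entropy bound (Kolmogorov and Tikhomirov, 1959), and the lower bound follows from disjoint bumps. Placing the bumps in one half of the cube leaves an anchor in the other half.

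Next, consider the functions $\langle w,x\rangle+b$ with $\|w\|+|b|\le1$ on the unit ball of an infinite-dimensional separable Hilbert space. Here $q=2$, and orthonormal vectors provide shattered sets and anchors.

For $\tau=0$, we obtain the following rates. Since anchors exist, they are also the minimax rates of $\mathrm{AUC}(\eta)-\mathrm{AUC}(\hat s)$ over problems with $\pi\in[1/4,1/2]$.

| Model | Calibrated, or one shared distortion | Annotator-specific distortions | Budget needed to match |
|---|---|---|---|
| Hölder | $n^{-\beta/(\beta+d)}$ | $n^{-\beta/(\beta+d)}+(nk)^{-\beta/(2\beta+d)}$ | $k\gtrsim n^{\beta/(\beta+d)}$ |
| Kernel | $n^{-1/3}$ | $n^{-1/3}+(nk)^{-1/4}$ | $k\gtrsim n^{1/3}$ |

## 6 Conclusion

In this paper, we bounded the minimax risk of AUC maximization from biased PU data with confidence, for correctly specified symmetric convex models with a bounded propensity ratio. One shared miscalibration costs at most a polylogarithmic factor. Annotator-specific miscalibration can cost a polynomial factor, which we determined for models of polynomial dimension. We have not shown that the logarithmic factor in Theorem 4.2(a) is necessary. Asymmetric convex models and efficient learners also remain open.

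## References

- N. Ailon and M. Mohri. An efficient reduction of ranking to classification. *COLT*, 2008.
- N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- P. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory*, 1998.
- P. Bartlett and P. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. *JCSS*, 1998.
- P. Bartlett, P. Long, and R. Williamson. Fat-shattering and the learnability of real-valued functions. *JCSS*, 1996.
- S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 2008.
- O. Coudray, C. Keribin, P. Massart, and P. Pamphile. Risk bounds for positive-unlabeled learning under the selected at random assumption. *JMLR*, 2023.
- T. Ishida, G. Niu, and M. Sugiyama. Binary classification from positive-confidence data. *NeurIPS*, 2018.
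- A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- A. Kumagai, T. Iwata, H. Takahashi, T. Nishiyama, K. Adachi, and Y. Fujiwara. AUC maximization from biased positive-unlabeled data with confidence. arXiv:2609.10928, 2026.
- F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.
- S. Mendelson. Learnability in Hilbert spaces with reproducing kernels. *J. Complexity*, 2002.
- N. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*, 2016.
- R. Ushio, T. Ishida, and M. Sugiyama. Practical estimation of the optimal classification error with soft labels and calibration. Preprint, 2025.
- J. Wang and N. Shah. Your 2 is my 1, your 3 is my 9: handling arbitrary miscalibrations in ratings. *AAMAS*, 2019.
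- Y. Xu, S. Balakrishnan, A. Singh, and A. Dubrawski. Regression with comparisons: escaping the curse of dimensionality with ordinal information. *JMLR*, 2020.
- Y. Yang. Minimax nonparametric classification, part I. *IEEE Trans. Inf. Theory*, 1999.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A Theoretical Analysis

### A.1 Proof of the Lower Bound

*Construction.* Let $x_0,\dots,x_d$ be $\gamma$-shattered, with $d\ge1$. Put $t=\tau+\gamma$ and $b=\tau+\gamma/8$. For $\sigma\in\{\pm1\}^d$, choose $f_\sigma\in\mathcal K$ with $f_\sigma(x_0)=0$ and $f_\sigma(x_i)=\sigma_i\gamma$. Set

$$\eta_\sigma=b+f_\sigma/16\in\mathcal K.$$

On the shattered set, $\eta_\sigma$ lies in $[\tau,1/4]$. Give each $x_i$ with $i\ge1$ the mass

$$w=\tfrac14\min\{1/d,\ 1/n_{\rm eff}(\gamma)\},$$

and give the remaining mass to $x_0$.

Let $u=c(b+\gamma/16)\le ct$. On the shattered set, use the propensity score $u/\eta_\sigma\in[c,3c]$, and elsewhere use $c$. The labeling probability is then independent of $\sigma$.

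Let $\chi$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/2,1]$, and be linear in between. Draw $\xi_j$ independently and uniformly from $[0,1/8]$, and set

$$h_j(v)=v+\xi_j\chi(v).$$

It suffices to bound the risk averaged over $\sigma$ and $(\xi_j)$.

*Indistinguishability.* Flip $\sigma_i$ and condition on the instances and labels, whose law is unchanged. The reports of different annotators are independent. A report changes only if its annotator labeled $x_i$.

Suppose that one copy of $x_i$ is the only instance from the shattered set labeled by this annotator. Then the flip shifts a uniform variable of range $1/8$ by $\gamma/8$, which has total variation $\gamma$. Otherwise, we bound the total variation by $1$.

The expected number of labeled copies of $x_i$ is $Jmwu\le nwt$. Each has a labeled partner from the shattered set and the same annotator with probability at most $\min\{1,mu\}\le\min\{1,kt\}$. Since $k\ge1$, we have $\gamma\le\min\{1,kt\}$. Therefore, the total variation between the two data distributions is at most

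$$nwt\big(\gamma+\min\{1,kt\}\big)\le2w\,n_{\rm eff}(\gamma)\le\tfrac12.$$

*Risk.* Since $x_0$ has mass at least $1/4$,

$$\mathcal E(s)\ge\frac{\gamma w}{64}\sum_{i=1}^d\ell_{01}\big(\sigma_i(s(x_i)-s(x_0))\big).$$

For a uniformly random $\sigma$, each summand has expectation at least $1/4$ by the total variation bound. The risk is thus at least $2^{-10}\gamma\min\{1,d/n_{\rm eff}(\gamma)\}$. Using $d\ge(d+1)/2$ and taking the supremum proves the first bound.

For calibrated confidence, take $w=\frac14\min\{1/d,1/(nt)\}$. The data distributions differ only when $x_i$ is labeled, which has probability at most $nwt\le1/4$. The same calculation applies. When $k=n$, we have $\min\{1,D/(nt)\}=\min\{1,D/n_{\rm eff}(\gamma)\}$ for $D\ge1$, which proves the second bound.

*Anchors.* Given an anchor, move mass $1/2$ from $x_0$ to $x_*$, and add $(1/2-f_\sigma(x_*)/16)f_*$ to $\eta_\sigma$. The absolute values of the coefficients sum to at most one, so the result is in $\mathcal K$. Its value at $x_*$ is $b+1/2$, where $\chi$ vanishes. Thus, the anchor reveals neither $\sigma$ nor $\xi_j$. The point $x_0$ still has mass at least $1/4$, and $\pi\in[1/4,1/2]$. ∎

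### A.2 Auxiliary Lemmas

Let $e^{H(\delta,N)}$ be the smallest integer with the following property. For any $N$ points, $\mathcal K$ can be partitioned into that many cells so that two functions in a cell differ by at most $\delta$ at each point. Let $\psi(z)=z\log^2(e/z)$ for $z\le1$, and let $\psi(z)=1$ for $z>1$.

**Lemma A.1.** *With the sum taken over $\lambda=2(2/3)^i>\delta$, $i\ge0$,*

$$H(\delta,N)\le2N\sum_\lambda\psi\big(D(\lambda/6)/N\big).$$

*Proof.* Consider a cell whose values at $x_i$ lie in $[b_i,b_i+\lambda]$. Associate with each $f$ a partial sign vector. Its $i$th entry is $+$ if $f(x_i)>b_i+2\lambda/3$, is $-$ if $f(x_i)<b_i+\lambda/3$, and is undefined otherwise. These vectors shatter no set larger than $D:=D(\lambda/6)$. We complete them using few full sign vectors.

Let $\operatorname{sh}(\mathcal H)$ count the index sets shattered by a family $\mathcal H$. Let $\mathcal H_{i,\pm}$ contain the members with entry $\pm$ at $i$. Then

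$$\operatorname{sh}(\mathcal H_{i,+})+\operatorname{sh}(\mathcal H_{i,-})\le\operatorname{sh}(\mathcal H).$$

Indeed, a set shattered by both subfamilies omits $i$, and is shattered by $\mathcal H$ both with and without $i$.

To complete a given vector, process $i=1,\dots,N$ and guess the sign whose subfamily has the larger count. If the vector has the opposite sign, correct the guess and pass to the corresponding subfamily. Each correction at least halves the count, and the set of corrections determines the completion.

If $D\le N$, Sauer's bound $\sum_{i\le D}\binom Ni\le(eN/D)^D$ allows at most $y=D\log_2(eN/D)$ corrections. There are thus at most $(eN/D)^y\le e^{2N\psi(D/N)}$ completions. If $D>N$, we use the bound $2^N$.

Functions with the same completion differ by at most $2\lambda/3$ at each point. Iterating from $\lambda=2$ proves the lemma. ∎

For a sample $S$, let $S(W)$ denote the number of its elements in $W$.

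**Lemma A.2.** *Let $Lf$ denote either $f(x)$ on points or $f(x)-f(x')$ on pairs. Let $S,S'$ be independent i.i.d. samples from one distribution, with a common size of at most $N$. Fix a set $W$ and a number $a$. With probability at least $1-e^{H(\delta/2,4N)-B/4}$, every $f\in\mathcal K$ satisfies*

$$S(W\cap\{Lf\ge a\})\le2S'(W\cap\{Lf\ge a-\delta\})+B.$$

*Proof.* Condition on the elements and swap corresponding elements of $S$ and $S'$ independently at random. Partition $\mathcal K$ at accuracy $\delta/2$ on the points involved.

For each cell, let $T$ consist of the elements of $W$ at which some member of the cell has $Lf\ge a$. For every $f$ in the cell, $T$ lies between the two sets in the statement. Since $(e^{1/4}+e^{-1/2})/2\le1$, independence of the swaps gives

$$\mathbb E\,e^{(S(T)-2S'(T))/4}\le1.$$

Markov's inequality and a union bound over the cells complete the proof. ∎

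A *tournament* specifies a winner for every pair of distinct points. Its loss is $\mathbb E[(\eta(x)-\eta(x'))_+I(x'\text{ beats }x)]$.

**Lemma A.3.** *Suppose that $|\eta(x)-\eta(x')|\le\omega$ almost surely. From a tournament and $M$ independent draws from $p$, one can construct $\hat s$ with $\mathbb E\,\mathcal E(\hat s)$ at most the loss of the tournament plus $3\omega/M$.*

*Proof.* Start with the single cell $\mathcal X$. For each draw $z$, replace its cell by three consecutive cells: the points beaten by $z$, the point $z$, and the points that beat $z$. Let $\hat s$ be the position of the final cell.

At each stage, compare points by their cells if these differ, and by the tournament otherwise. A draw $z$ changes the comparison of $x,x'$ only if the three points share a cell and form a directed cycle. Reversing an edge in which $a$ beats $b$ changes its loss by $\eta(a)-\eta(b)$. These changes sum to zero around a cycle. By exchangeability, the expected loss is unchanged.

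It remains to bound the probability $\phi$ that two draws are distinct and share a cell. Write $\phi=\sum_l\phi_l$, where cell $l$ has mass $p_l$ and $\phi_l\le p_l^2$. Among three points that are not all equal, at least one, used as the pivot, separates the other two. Hence, the next draw decreases $\phi$ in expectation by at least

$$\frac13\sum_l\phi_lp_l\ge\frac13\sum_l\frac{\phi_l^2}{p_l}\ge\frac{\phi^2}{3}.$$

Jensen's inequality and induction give $\mathbb E\phi\le3/M$ after $M$ draws. ∎

### A.3 Analysis at a Single Margin

From here on, $C$ denotes constants depending only on $\Gamma$ unless stated otherwise. Let

$$\omega=\min\Big\{1,\ \sup_{f,x,x'}(f(x)-f(x'))\Big\}.$$

Subtracting a constant from a function and halving the result shows that $D(\gamma)\ge2$ for $\gamma<\omega/4$. Consequently,

$$\rho(n,k)\ge\omega/(4n).\tag{1}$$

We may assume $n\ge4$, since otherwise the theorem follows from $\mathcal E\le\omega$.

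We retain the first $m_1=\lceil m/2\rceil$ instances of each annotator. Since $m\ge1/c\ge3$, at least $Jm/3\ge n$ plain instances remain. With $M=\lfloor n/4\rfloor$, we divide them into $M$ test points, $M$ pairs and $M$ pivots.

The margins are $\gamma=\omega2^{-j}$ for $j\ge1$. For each margin, set

$$t=\tau+\gamma,\qquad\theta=\frac{t}{160\Gamma},\qquad N=8\Big\lfloor\frac{n_{\rm eff}(\gamma)}{768(160\Gamma)^2}\Big\rfloor .$$

An integer $R\ge1$ is *admissible* if $N>0$ and

$$H(\delta/2,4N)+R\le2^{-R}N,\qquad\text{where }\delta=\frac{\gamma}{320\Gamma R}.\tag{2}$$

Let $R_\gamma$ be the largest admissible integer. If none exists, set $R_\gamma=0$ and $\mathcal V_\gamma=\emptyset$. Otherwise, put $R=R_\gamma$ and

$$B=8\cdot2^{-R}N,\qquad a_i=t-i\delta,\qquad b_i=\theta+i\delta.$$

For $i\le R+1$, we have $a_i\ge t/2$ and $b_i\le2\theta$.

Let $S$ consist of $N$ test points, and let $\mathcal I$ consist of $\lceil4N/(ct)\rceil$ retained instances. Both are available by the choice of $N$. Let $\Lambda(W)$ count the labeled members of $\mathcal I$ in $W$. Define $\mathcal V_\gamma$ as the set of $f\in\mathcal K$ satisfying two conditions.

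- *Order.* We have $f(x)\le f(x')$ whenever one annotator labeled the retained instances $x,x'$ and gave $x$ no greater confidence than $x'$.
- *Support.* For all $g\in\mathcal K$ and $1\le i\le R$,

$$S(f\ge a_i,\ g\le b_i)\le2\Lambda(f\ge a_i,\ g\le b_{i+1})+B.\tag{3}$$

The claims of $f$ form the set

$$A_{f,\gamma}=\{(x,x'):f(x)\ge t,\ f(x)-f(x')\ge\gamma\}.$$

A claim $(x,x')$ is *false* if $\eta(x)\le\eta(x')$.

**Lemma A.4.** *We have $\Pr(\eta\notin\mathcal V_\gamma)\le C2^{-R_\gamma}$. Moreover, for an independent sample $Z$ of at least $N$ pairs from $p\otimes p$,*

$$\mathbb E\sup_{f\in\mathcal V_\gamma}\frac{Z(\text{false claims in }A_{f,\gamma})}{|Z|}\le C2^{-R_\gamma},$$

*where the supremum over the empty set is zero.*

*Proof.* The case $R_\gamma=0$ is trivial. By averaging over subsets of $Z$, we may assume $|Z|=N$.

*Step 1: three subsamples.* Attach an independent uniform variable $U$ to each instance, and label the instance exactly when $U\le e_j(x)\eta(x)$.

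The expected number of members of $\mathcal I$ with $U\le ct/2$ is at least $2N$. Let $T^+$ be the first $N$ of them. Every member of $T^+$ with $\eta\ge t/2$ is labeled.

The expected number of members of $\mathcal I$ with $U\le2\Gamma c\theta$ is at most $N/16$. Let $T^-$ contain all of them, padded with fresh draws to size $N/8$. It contains every labeled member of $\mathcal I$ with $\eta\le2\theta$. By Chernoff's bound, both constructions succeed except with probability $C/N$.

Finally, pair up the retained instances with $U\le c\theta$ within each annotator. An annotator supplies $\lfloor Y/2\rfloor$ pairs, where $Y\sim\mathrm{Bin}(m_1,c\theta)$. Using $m_1\ge m/2$ and $m_1-1\ge m/4$, we obtain

$$\mathbb E\lfloor Y/2\rfloor\ge\tfrac13\mathbb E[YI(Y\ge2)]
=\tfrac13m_1c\theta\big(1-(1-c\theta)^{m_1-1}\big)
\ge\tfrac1{48}k\theta\min\{1,k\theta\}.$$

Thus, the expected total number of pairs is at least $2N$. The Efron–Stein inequality gives

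$$\operatorname{Var}\lfloor Y/2\rfloor\le\mathbb E[YI(Y\ge2)]\le3\mathbb E\lfloor Y/2\rfloor.$$

By Chebyshev's inequality, we obtain a sample $T$ of $N$ pairs except with probability $C/N$.

These selections depend only on the variables $U$. Conditional on them, each subsample is i.i.d. from $p$ or $p\otimes p$ and is independent of $S$ and $Z$. We now apply Lemma A.2 at most $11R$ times. By (2), each application fails with probability at most $e^{-2R}$, and $1/N\le2^{-R}$. The total failure probability is therefore at most $C2^{-R}$. We work outside this event.

*Step 2: the posterior survives.* The order condition holds for $\eta$. For each $i$, apply Lemma A.2 to $S,T^+$, with $W=\{\eta\ge a_i\}$ and the functions $-g$. Every member of $T^+$ in $W$ is labeled, so (3) holds for $f=\eta$.

*Step 3: survivors are rarely high where $\eta$ is low.* Fix $f\in\mathcal V_\gamma$, and put $y_i=S(f\ge a_i,\eta\le b_i)$. Divide $S$ into eight equal blocks. Apply Lemma A.2 to $T^-$ and each block with $W=\{\eta\le b_{i+1}\}$, and average. This gives

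$$\Lambda(f\ge a_i,\eta\le b_{i+1})\le T^-(f\ge a_i,\eta\le b_{i+1})\le\tfrac14y_{i+1}+B.$$

Taking $g=\eta$ in (3), we obtain $y_i\le y_{i+1}/2+3B$ for $1\le i\le R$. Hence, $y_1\le2^{-R}N+6B$. Applying Lemma A.2 to the first coordinates of $Z$ and to $S$ yields

$$Z\big(f(x)\ge t,\ \eta(x)\le\theta\big)\le2y_1+B\le14B.\tag{4}$$

*Step 4: the remaining false claims are rare.* Let $W=\{(x,x'):\theta<\eta(x)\le\eta(x')\}$. Both members of any pair of $T$ in $W$ are labeled by the same annotator. The order condition gives $f(x)\le f(x')$ on these pairs. Since $\delta<\gamma$, Lemma A.2 applied to $Z,T$ yields

$$Z\big(W\cap\{f(x)-f(x')\ge\gamma\}\big)\le B.\tag{5}$$

Every false claim is counted in (4) or (5). Their fraction is thus at most $15B/N=120\cdot2^{-R}$, simultaneously for all $f\in\mathcal V_\gamma$. ∎

### A.4 Proof of the Upper Bound

*Combining the margins.* Append a pair $(x,x')$ to the $M$ plain pairs. For each way of choosing a winner in all $M+1$ pairs, define

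$$\Phi=\sum_\gamma\gamma\sup_{f\in\mathcal V_\gamma}\frac{\#\{\text{pairs with }(\text{loser},\text{winner})\in A_{f,\gamma}\}}{M+1}.$$

Choose uniformly among the minimizers of $\Phi$. Let $Q(x,x')$ be the probability that $x$ wins the appended pair. By symmetry, $Q(x,x')+Q(x',x)=1$. In our tournament, $x$ beats $x'$ when $Q(x,x')>1/2$, with ties resolved by a fixed total order.

Let the appended pair be drawn from $p\otimes p$. If the larger posterior wins every pair, only false claims are contradicted. Applying Lemma A.4 to the pairs and to their reversals gives

$$\mathbb E\min\Phi\le C\sum_\gamma\gamma2^{-R_\gamma}.$$

Every $v\in[0,\omega]$ satisfies $v\le\sum_\gamma\gamma I(v\ge\gamma)$. Since $\eta\ge\tau$, the set $A_{\eta,\gamma}$ equals $\{\eta(x)-\eta(x')\ge\gamma\}$ almost surely. Therefore, exchangeability of the $M+1$ pairs gives, for the appended pair,

$$\mathbb E\big(\eta(\text{loser})-\eta(\text{winner})\big)_+\le\mathbb E\min\Phi+\sum_\gamma\gamma\Pr(\eta\notin\mathcal V_\gamma).$$

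The left side equals $2\mathbb E[(\eta(x)-\eta(x'))_+Q(x',x)]$, which bounds the expected loss of the tournament. Lemmas A.3 and A.4 now give

$$\mathbb E\,\mathcal E(\hat s)\le C\Big(\sum_\gamma\gamma2^{-R_\gamma}+\frac\omega n\Big).\tag{6}$$

*Proof of (a).* Put $\ell=\log_2(2n/\rho)$. For a margin $\gamma\ge\rho$, let $\varepsilon=C_0\ell^4\rho/\gamma$, where $C_0$ is a sufficiently large constant. We show that $2^{-R_\gamma}\le4\varepsilon$.

We may assume $\varepsilon<1/4$. Take $R=\lfloor\log_2(1/\varepsilon)\rfloor\le\ell$, and let $\delta$ be as in (2). Then $\gamma'=\delta/12$ satisfies $\gamma'\ge\gamma/(C\ell)>\rho$ and $\gamma'<\omega/4$. The definition of $\rho$ gives

$$2\le D(\gamma')\le\frac{\rho}{\gamma'}\,n_{\rm eff}(\gamma')\le\frac{C\ell\rho}{\gamma}\,n_{\rm eff}(\gamma).$$

In particular, $n_{\rm eff}(\gamma)$ is large enough that $n_{\rm eff}(\gamma)\le CN$. The sum in Lemma A.1 has at most $C\ell$ terms, so

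$$H(\delta/2,4N)+R\le C\ell^3D(\gamma')\le C\ell^4\frac\rho\gamma N\le\varepsilon N\le2^{-R}N.$$

Thus, $R$ is admissible, which proves the claim.

There are at most $\ell$ margins that are at least $\rho$, and the smaller margins sum to at most $2\rho$. Substituting into (6) and using (1) proves (a).

*Proof of (b).* Constants may now depend on $A$ and $q$. Put $q'=q+1$ if $\tau=0$, and $q'=q$ otherwise. Choose $\nu\in(0,1)$ with $\nu^2q'>1$. For a margin $\gamma\ge\bar\rho$,

$$z:=\frac{\gamma^{-q}}{n_{\rm eff}(\gamma)}\le(\bar\rho/\gamma)^{q'}.$$

If $z$ is smaller than a suitable constant, then $N\asymp n_{\rm eff}(\gamma)\ge1/z$. Since $\psi(v)\le Cv^\nu$, the sum in Lemma A.1 is bounded by a geometric series, and

$$\frac{H(\delta/2,4N)+R}{N}\le C(R^qz)^\nu+CRz.$$

For $R=\lfloor\nu^2\log_2(1/z)\rfloor$ and sufficiently small $z$, the right side is at most $z^{\nu^2}\le2^{-R}$. Hence, $2^{-R_\gamma}\le Cz^{\nu^2}$. Enlarging $C$ makes this valid for all $z\le1$. It follows that

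$$\sum_\gamma\gamma2^{-R_\gamma}\le2\bar\rho+C\sum_{\gamma\ge\bar\rho}\gamma(\bar\rho/\gamma)^{\nu^2q'}\le C\bar\rho.$$

Finally, if $\bar\rho\le1$, its definition gives $\bar\rho^{-q'}\le2n$. Thus, $\bar\rho\ge1/(2n)$ in all cases, and (6) proves (b). ∎

### A.5 Proofs for the Price of Miscalibration

*Proof of Corollary 4.3.* If $k\ge1/\rho(n,n)$, the terms defining $\rho(n,k)$ and $\rho(n,n)$ agree for $\gamma\ge\rho(n,n)$. The other terms are smaller than $\rho(n,n)$. Hence, $\rho(n,k)\le\rho(n,n)$.

If $\tau>0$, then $\min\{1,k(\tau+\gamma)\}\ge\tau$, so $\rho(n,k)\le\rho(n,n)/\tau$. The first statement follows from Theorems 4.1 and 4.2(a), together with (1).

Now suppose that $\mathcal M_{\rm cal}(n)=O(n^{-\alpha})$. For small $\gamma$, Theorem 4.1 lets us choose $n\le C\gamma^{-1/\alpha}$ with $\rho(n,n)<\gamma$. This forces

$$D(\gamma)\le\max\{1,\ C(\tau+\gamma)\gamma^{-1/\alpha}\}.$$

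Apply Theorem 4.2(b) with $q=1/\alpha-1$ if $\tau=0$, and with $q=1/\alpha$ otherwise. In each stated case, $\bar\rho=O(n^{-\alpha})$. ∎

*Proof of Corollary 4.4.* If $\tau=0$, then $n_{\rm eff}(\gamma)=\min\{n\gamma,nk\gamma^2\}$, and

$$\bar\rho=\max\{n^{-1/(q+1)},(nk)^{-1/(q+2)}\}.$$

For $k=n$, the first term dominates. If $\tau>0$, then $n_{\rm eff}(\gamma)\asymp n$ on $(0,1]$, and $\bar\rho\asymp n^{-1/q}$. Evaluating the supremum defining $\rho$ at a small constant multiple of $\bar\rho$ gives $\rho\gtrsim\bar\rho$. Theorems 4.1 and 4.2(b), with $\mathcal M_{\rm cal}(n)\le\mathcal M(n,n)$, complete the proof. ∎

*Proof of Proposition 4.5.* Let $\mathcal X=\{1,2,\dots\}$. For $\sigma\in\{\pm1\}^{\mathcal X}$, define

$$\eta_\sigma(x)=\frac12+\frac{\sigma_x}{8}+\frac18\sum_{i\ge1}\sigma_i3^{-i}\in\Big[\frac5{16},\frac{11}{16}\Big].$$

Let $\mathcal K$ consist of the functions $\pm\eta_\sigma$ and the constants in $[-1,1]$. If the posterior is constant, every score function is optimal. Otherwise, one exact value determines $\sigma_x$ and then the series, which determines all of $\sigma$. The probability of receiving no label is at most $e^{-5n/16}$, which proves the calibrated bound.

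For the lower bound, draw $\sigma$ uniformly and let $p$ be uniform on $\{1,\dots,d\}$. Use the propensity score $11c/(16\eta_\sigma)\in[c,3c]$. Choose $h$ to map the two posterior levels to $3/8$ and $5/8$. The data then reveal only the signs of the labeled points.

For two distinct unobserved points, the event $\sigma_x=+1,\ \sigma_{x'}=-1$ has conditional probability $1/4$ and creates a gap of $1/4$. Averaging over the two orientations, their expected contribution to $\mathcal E$ is $1/32$. Letting $d\to\infty$ proves the claim. ∎
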